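\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\sB}{\mathscr B}
\newcommand{\sV}{\mathscr V}
\newcommand{\bbar}{\overline{\beta}_{S,\lambda}}
\DeclareMathOperator{\tr}{trace}

\title{A Short Proof of the Statistical Optimality of\\ Divide and Conquer Functional Linear Regression}
\author{Claude}
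\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Shi showed that the divide-and-conquer kernel estimator for functional linear regression can predict at the minimax rate when the slope function lies outside the reproducing kernel Hilbert space. Their main upper bounds rest on three deviation estimates for the empirical covariance operator, under three different moment conditions. We give one short proof that needs no such estimate. It adds a single observation to the sample and then uses exchangeability and scalar inequalities. Under the weakest of the three conditions, it yields their main upper bounds, holds in expectation, and attains the minimax rate for every source exponent $0<\theta\le 1/2$. We also give a short direct proof of the matching lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task of functional data analysis is to predict a scalar from a random curve \cite{RS}. The standard model for it is
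\begin{equation}\label{model}
Y=\int_{\cT}\beta_0(t)X(t)\,dt+\epsilon ,
\end{equation}
where $\cT\subseteq\mathbb R^D$, the explanatory variable $X$ is a random element of $\cL^2(\cT)$, the slope function $\beta_0\in\cL^2(\cT)$ is unknown, and $\epsilon$ is noise. A candidate $\beta$ has prediction risk $\mathcal R(\beta):=\EE[(Y-\int_\cT\beta X)^2]$ and excess risk $\cE(\beta):=\mathcal R(\beta)-\mathcal R(\beta_0)$.

One family of estimators for \eqref{model} is built on functional principal components \cite{HH}. Another, studied by Yuan and Cai \cite{YC,CY}, is built on a reproducing kernel Hilbert space (RKHS) $\cH_K$. From a sample $S=\{(X_i,Y_i)\}_{i=1}^N$ of independent copies of $(X,Y)$ and a parameter $\lambda>0$, it computes
\begin{equation}\label{rls}
\hat\beta_{S,\lambda}:=\mathop{\mathrm{argmin}}_{\beta\in\cH_K}\Big\{\frac1{|S|}\sum_{(X_i,Y_i)\in S}\Big(Y_i-\int_\cT\beta X_i\Big)^2+\lambda\|\beta\|_K^2\Big\}.
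\end{equation}
The divide-and-conquer method \cite{ZDW} lowers the cost of this computation. The sample is split, independently of the data, into blocks $S_1,\dots,S_m$ of size $n:=N/m$, and the output is
\begin{equation}\label{dc}
\bbar:=\frac1m\sum_{j=1}^m\hat\beta_{S_j,\lambda}.
\end{equation}

Liu and Shi \cite{LS} analyzed \eqref{dc} without assuming $\beta_0\in\cH_K$. With a source exponent $\theta\in(0,1/2]$ and an eigenvalue exponent $p$, the minimax rate is $N^{-2\theta/(2\theta+p)}$. Their principal upper bound \cite[Theorem 2]{LS} assumes a fourth-moment condition on $X$. It gives the minimax rate in probability when $\theta>p/2$, and slower rates otherwise. They obtain bounds in expectation from higher moments, and the minimax rate for all $\theta$ from uniformly bounded principal component scores. (We number their results as in the arXiv version.)

We prove a single finite sample inequality, under the fourth-moment condition alone, from which these upper bounds follow. The proof tracks one scalar $\sV$, the usual trace bound for the variance of a local estimator. Adding one observation shows that $\sV$ is typically small, and that the bias is controlled when $\sV$ is small. Since $\sV$ decreases as data are added, it can be large on a block only if it is large on every sub-block, which is exponentially unlikely. The argument builds on the analysis of ridge regression by Mourtada and Rosasco \cite{MR} and on a scalar inequality used by Yaskov \cite{Yas}. Everything we need from these works is proved below.

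Section \ref{sec:prelim} fixes notation and decomposes the error. Section \ref{sec:main} states the assumptions and results, Section \ref{sec:disc} compares them with earlier work, and Section \ref{sec:proofs} proves them.

\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\cL^2(\cT)$, and $f\otimes f$ for the operator $u\mapsto\langle f,u\rangle f$. The symbol $\lesssim$ hides a constant independent of the running index, $k$ or $N$.

The setting is that of \cite{LS}. The kernel $K$ is square integrable and $\cH_K$ is dense in $\cL^2(\cT)$. The square root $L_K^{1/2}$ of the integral operator of $K$ identifies $\cL^2(\cT)$ isometrically with $\cH_K$. The variable $X$ is centered, $\EE\|X\|^2<\infty$, and $L_C:=\EE[X\otimes X]$. For centered noise independent of $X$,
\[
\cE(\beta)=\EE\langle X,\beta-\beta_0\rangle^2=\|L_C^{1/2}(\beta-\beta_0)\|^2 .
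\]
Put $Z:=L_K^{1/2}X$, $Z_i:=L_K^{1/2}X_i$ and
\[
T:=\EE[Z\otimes Z]=L_K^{1/2}L_CL_K^{1/2},\qquad T_*:=L_C^{1/2}L_KL_C^{1/2}.
\]
These operators have the same nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with $\sum_k\mu_k=\tr(T)=\EE\|Z\|^2<\infty$. We exclude the trivial case $T=0$. The effective dimension is
\[
\cN(\lambda):=\sum_{k}\frac{\mu_k}{\lambda+\mu_k}.
\]

Label the first block as $S_1=\{(X_i,Y_i)\}_{i=1}^n$. The substitution $\beta=L_K^{1/2}f$ turns \eqref{rls} into the minimization of $\sum_{i=1}^n(Y_i-\langle Z_i,f\rangle)^2+n\lambda\|f\|^2$. Its normal equation gives
\begin{equation}\label{normal}
\hat\beta_{S_1,\lambda}=L_K^{1/2}\Big(g+G^{-1}\sum_{i=1}^n\epsilon_iZ_i\Big),\qquad
G:=n\lambda I+\sum_{i=1}^nZ_i\otimes Z_i,\qquad
Gg=\sum_{i=1}^n\langle X_i,\beta_0\rangle Z_i .
\end{equation}
Thus $g$ is the fit to the noiseless responses. We define two functions of $X_1,\dots,X_n$:
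\[
\sB:=\cE(L_K^{1/2}g),\qquad \sV:=\tr(TG^{-1}).
\]
The standard bias--variance decomposition reads as follows.

\begin{proposition}\label{prop}
If $\epsilon$ is independent of $X$ with $\EE\epsilon=0$ and $\EE\epsilon^2\le\sigma^2$, then
\[
\EE[\cE(\bbar)]\le\EE[\sB]+\frac{\sigma^2}{m}\EE[\sV].
\]
\end{proposition}

\begin{proof}
Write \eqref{normal} for each block and condition on all the $X_i$. Every cross term containing a noise variable has mean zero. By convexity of $\cE$, the noiseless part is at most the average of $m$ copies of $\sB$. The noise in the first block contributes at most
\[
\frac{\sigma^2}{m^2}\sum_{i=1}^n\|T^{1/2}G^{-1}Z_i\|^2
=\frac{\sigma^2}{m^2}\tr\big(TG^{-1}(G-n\lambda I)G^{-1}\big)\le\frac{\sigma^2}{m^2}\sV .
\]
Sum over the blocks and take expectations.
\end{proof}

\section{Main Results}\label{sec:main}

The three assumptions below are Assumptions 1--3 of \cite{LS}. We state the lower bound first, since it identifies the rate to be attained.

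\subsection{Minimax Lower Bound}

\begin{assumption}[regularity of the slope function]\label{A1}
$L_C^{1/2}\beta_0=T_*^\theta\gamma_0$ for some $0<\theta\le1/2$ and $\gamma_0\in\cL^2(\cT)$.
\end{assumption}

Every $\beta_0\in\cH_K$ satisfies this with $\theta=1/2$, and smaller $\theta$ admits slopes outside $\cH_K$. For $R>0$, let $\cF(\theta,R)$ be the set of slopes satisfying Assumption \ref{A1} with $\|\gamma_0\|\le R$.

\begin{assumption}[noise]\label{A2}
$\epsilon$ is independent of $X$, $\EE\epsilon=0$ and $\EE\epsilon^2\le\sigma^2$.
\end{assumption}

\begin{theorem}[lower bound; Theorem 1 of Liu and Shi]\label{thm:lower}
Let $0<\theta\le1/2$ and $\epsilon\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. If $\mu_k\gtrsim k^{-1/p}$, then for every $R>0$,
\[
\lim_{\gamma\to0}\liminf_{N\to\infty}\inf_{\hat\beta_S}\sup_{\beta_0\in\cF(\theta,R)}
\PP\Big\{\cE(\hat\beta_S)\ge\gamma N^{-\frac{2\theta}{2\theta+p}}\Big\}=1,
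\]
where $\hat\beta_S$ ranges over all estimators based on $S$.
\end{theorem}

As in \cite{LS}, Gaussian noise supplies the hard instance within Assumption \ref{A2}.

\subsection{Upper Bounds in the Noisy Case}

\begin{assumption}[fourth moments of the explanatory variable]\label{A3}
There is a constant $c_1$ such that $\EE\langle X,f\rangle^4\le c_1(\EE\langle X,f\rangle^2)^2$ for all $f\in\cL^2(\cT)$.
\end{assumption}

Necessarily $c_1\ge1$, and a Gaussian $X$ has $c_1=3$. All our upper bounds come from the next inequality, in which $\sigma=0$ is allowed.

\begin{theorem}[finite sample upper bound]\label{thm:finite}
Let Assumptions \ref{A1}--\ref{A3} hold, let $N=mn$ and $\lambda>0$, and put
\[
\delta:=2^{-\lfloor n/\lceil16c_1\cN(\lambda)\rceil\rfloor}.
\]
Then
\begin{equation}\label{finite}
\EE[\cE(\bbar)]\le2\lambda^{2\theta}\|\gamma_0\|^2+\frac{2\sigma^2\cN(\lambda)}{N}
+\Big(\frac{32c_1^{5/2}\tr(T)^2\|\gamma_0\|^2}{n\lambda^{2-2\theta}}+\frac{\sigma^2\tr(T)}{N\lambda}\Big)\delta .
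\end{equation}
\end{theorem}

\begin{corollary}[rates in expectation]\label{cor:rates}
Let Assumptions \ref{A2} and \ref{A3} hold, let $0<\theta\le1/2$ and $R>0$, and suppose that $\mu_k\lesssim k^{-1/p}$ with $0<p\le1$. If $\lambda\le1$ and
\begin{equation}\label{cond}
m\lambda^{-p}\log N=o(N),
\end{equation}
then for all large $N$,
\begin{equation}\label{rates}
\sup_{\beta_0\in\cF(\theta,R)}\EE[\cE(\bbar)]\lesssim R^2\lambda^{2\theta}+\frac{\sigma^2\lambda^{-p}}{N}.
\end{equation}
In particular, $\lambda=N^{-\frac1{2\theta+p}}$ and $m=o\big(N^{\frac{2\theta}{2\theta+p}}/\log N\big)$ give the rate $N^{-\frac{2\theta}{2\theta+p}}$ for every $0<\theta\le1/2$.
\end{corollary}

The principal theorem of \cite{LS} is a special case.

\begin{theorem}[rates in probability; Theorem 2 of Liu and Shi]\label{thm:LS}
Let Assumptions \ref{A2} and \ref{A3} hold, let $R>0$, and suppose that $\mu_k\lesssim k^{-1/p}$ with $0<p\le1$. Then
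\[
\lim_{\Gamma\to\infty}\limsup_{N\to\infty}\sup_{\beta_0\in\cF(\theta,R)}\PP\big\{\cE(\bbar)\ge\Gamma\alpha_N\big\}=0
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $p/2<\theta\le1/2$, $m=o\big(N^{\frac{2\theta-p}{4\theta+2p}}\big)$, $\lambda=N^{-\frac1{2\theta+p}}$ and $\alpha_N=N^{-\frac{2\theta}{2\theta+p}}$;
\item[(ii)] $0<\theta\le p/2$, $m\le(\log N)^r$ with $r>0$, $\lambda=N^{-\frac1{2p}}(\log N)^{\frac{3r}{2p}}$ and $\alpha_N=N^{-\frac\theta p}(\log N)^{\frac{3\theta r}p}$;
\item[(iii)] $0<\theta\le p/2$, $m\le N^r$ with $0\le r<1$, $\lambda=N^{-\frac{1-r}{2p}}(\log N)^{\frac1{2\theta}}$ and $\alpha_N=N^{-\frac{(1-r)\theta}p}\log N$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bounds in the Noiseless Case}

When $\sigma=0$, the second term of \eqref{rates} disappears.

\begin{corollary}[noiseless rates]\label{cor:noiseless}
Let $\epsilon=0$, let Assumption \ref{A3} hold, and let $\theta$, $R$ and $\mu_k$ be as in Corollary \ref{cor:rates}. If $m\le N^\eta$ with $0\le\eta<1$, and $(N^{\eta-1}\log^2N)^{1/p}\le\lambda\le1$, then for all large $N$,
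\[
\sup_{\beta_0\in\cF(\theta,R)}\EE[\cE(\bbar)]\lesssim\lambda^{2\theta}.
\]
\end{corollary}

For $\eta\le1/2$, the choice $\lambda=N^{-(1-2\eta)/(2p)}$ gives the rate $N^{-\theta(1-2\eta)/p}$ of \cite[Theorem 5]{LS}, now in expectation. The smallest admissible $\lambda$ gives the faster rate $N^{-2\theta(1-\eta)/p}(\log N)^{4\theta/p}$.

\section{Discussions and Comparisons}\label{sec:disc}

Nothing in this section is used in the proofs.

\subsection{Discussions on the Statements}

The suprema in \cite{LS} are written without a bound on $\|\gamma_0\|$. For the upper bounds, such a bound is implicit in the proofs there, and it is necessary. Indeed, let $\phi$ be a unit eigenvector of $T$ for $\mu_1$ and take $\beta_0=tL_K^{1/2}\phi$. On every block, $\langle t\phi-g,\phi\rangle=tn\lambda\langle G^{-1}\phi,\phi\rangle$ is a strictly positive multiple of $t$. Hence, for fixed $N$, $\cE(\bbar)\to\infty$ almost surely as $t\to\infty$.

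In \cite{LS}, the value $p=1$ stands for summability of the $\mu_k$ alone. Our upper bounds use nothing more in that case. The lower bound for $p=1$ must then be read as a worst case over designs, since $\mu_k\gtrsim k^{-1}$ is not summable. Our proof covers this reading. It uses the eigenvalue hypothesis only at the index $M=\lceil N^{p/(2\theta+p)}\rceil$, so it applies to a Gaussian design of rank $M$ with $\mu_1=\dots=\mu_M=1/M$.

Theorems 3 and 4 of \cite{LS} are finite sample bounds for $\lambda\le1$, under conditions that imply Assumption \ref{A3}. Both follow from \eqref{finite}, with other constants in the remainder terms. The first two terms of \eqref{finite} are at most their leading terms. Since $\cN(\lambda)\ge\cN(1)>0$, the last term is at most
\[
C\,\frac{m\lambda^{2\theta}+\sigma^2}{N\lambda^2}\exp\Big(-\frac{cn}{\cN(\lambda)}\Big),
\]
where $C,c>0$ depend only on $c_1$, $T$ and $\|\gamma_0\|$. This gives their Theorem 4. The remainder in their Theorem 3, whose moment parameter is $\ell$, is at least a constant times $(m+\sigma^2)N^{-1}\lambda^{-2}(\cN(\lambda)/n)^q$ with $q=\min\{\ell/2,\,2+\ell/4\}$. That theorem therefore follows from $\sup_{x>0}x^qe^{-cx}<\infty$. Finally, Corollary \ref{cor:rates} contains their Corollary 2 without the hypothesis of bounded scores, which excludes Gaussian $X$.

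\subsection{Comparisons with Relevant Proofs}

The proofs in \cite{LS} require the empirical covariance of a block to be close to $T$ in a weighted operator norm. For their Theorem 2, this takes a Hilbert--Schmidt moment computation, a Neumann series, estimates of the sampling error around the population ridge solution, and a union bound over the blocks. Their bounds in expectation further use a combinatorial expansion of higher moments, a second-order resolvent decomposition and an operator Bernstein inequality \cite{Min}. None of these steps appears here. Lemmas \ref{lem:jensen}--\ref{lem:bias} below replace all of them.

The Hilbert--Schmidt bound and the union bound lead to the condition $m^2\lambda^{-2p}=o(N)$ in \cite{LS}, in place of \eqref{cond}. This is the source of the restriction $\theta>p/2$. That condition also fails in case (iii) of Theorem \ref{thm:LS} when $m$ is of order $N^r$ with $r>0$, because $m^2\lambda^{-2p}$ is then of order $N^{1+r}(\log N)^{-p/\theta}$. Our proof covers the whole stated range.

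We know of no simpler proof in the later literature. Gupta, Sivananthan and Sriperumbudur \cite{GSS} obtain rates in probability for general regularization on a single machine, and allow $\beta_0\notin\cH_K$ when $L_K$ and $L_C$ commute. The extensions to discretely observed curves \cite{LS2} and to several predictors \cite{Mos} take the slope in the RKHS. Lower-tail bounds for sample covariance matrices under weak moment conditions \cite{SV,Yas,KM,Oli} offer another possible route, but they require a barrier, empirical process or PAC-Bayesian argument of their own.

\subsection{Relevant Works on Leave-One-Out Analysis}

Leave-one-out bounds for kernel methods were developed by Zhang \cite{Zha}. Sun and Wu \cite{SW} applied them to distributed regression with a target outside the RKHS and obtained capacity-independent rates. The closest argument to ours is that of Mourtada and Rosasco \cite{MR}. From it we take the variance bound $\sV$ and the combination of a rank-one update, exchangeability and concavity. They assume $\|Z\|\le\kappa$ and bound the factor $1+\langle Z,G^{-1}Z\rangle$ by $1+\kappa^2/(n\lambda)$. This is unavailable under Assumption \ref{A3}. Even for bounded $Z$ and $m=1$, it loses the optimal rate when $2\theta+p<1$.

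We replace that factor by $1+c_1\sV$, using Lemma \ref{lem:jensen}. The case $q=1$ of this lemma is in Yaskov \cite[Lemma 4.2 and the proof of Lemma 4.3]{Yas}, where it serves the barrier method of \cite{SV}. Raising confidence through independent sub-blocks is also a standard device. What we add is the observation that, with these two tools, the single monotone quantity $\sV$ controls the variance, the bias and its own tail. Our lower bound is a version of Assouad's coordinatewise argument \cite{Ass} with a uniform prior. It replaces Fano's inequality and the Gilbert--Varshamov packing used in \cite{LS}.

\section{Convergence Analysis}\label{sec:proofs}

We prove the upper bounds first and the lower bound last.

\subsection{Upper Bounds and Upper Rates}

Assumptions \ref{A1}--\ref{A3} are in force in this subsection. Call a nonnegative integrable random variable $W$ \emph{regular} if $(\EE W^2)^{1/2}\le\sqrt{c_1}\,\EE W$. Nonnegative constants and the squares $\langle X,f\rangle^2$ are regular. By Minkowski's inequality, so is any finite or countable sum of regular variables with finite mean. In particular, for a bounded nonnegative operator $A$ and an orthonormal basis $\{u_k\}$,
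\begin{equation}\label{quad}
\langle Z,AZ\rangle=\sum_k\langle X,L_K^{1/2}A^{1/2}u_k\rangle^2\quad\text{is regular, with mean }\tr(TA).
\end{equation}

\begin{lemma}\label{lem:jensen}
If $W$ and $h$ are regular and $q\in\{1,2\}$, then
\[
\EE\Big[\frac{W}{(1+h)^q}\Big]\ge\frac{\EE W}{(1+c_1\EE h)^q}.
\]
\end{lemma}

\begin{proof}
We may assume $\EE W=1$. By Cauchy--Schwarz, the mean of $h$ under the probability measure $W\,d\PP$ is at most $c_1\EE h$. Apply Jensen's inequality under this measure to the convex decreasing function $x\mapsto(1+x)^{-q}$.
\end{proof}

Let $X_0$ be a further independent copy of $X$, let $Z_0:=L_K^{1/2}X_0$, and define the event
\[
\cU:=\{c_1\sV>1/3\}.
\]
Inversion reverses the order of positive operators, so deleting terms $Z_i\otimes Z_i$ from $G$ can only increase $\tr(TG^{-1})$. Deleting all of them gives
\begin{equation}\label{crude}
\sV\le\frac{\tr(T)}{n\lambda}.
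\end{equation}

\begin{lemma}[variance]\label{lem:var}
We have
\[
\PP(\cU)\le\delta^2\qquad\text{and}\qquad\EE[\sV]\le\frac{4\cN(\lambda)}{3n}+\frac{\tr(T)}{n\lambda}\,\delta^2 .
\]
\end{lemma}

\begin{proof}
For $1\le s\le n$, put $G_s:=n\lambda I+\sum_{i=1}^sZ_i\otimes Z_i$ and $\sV_s:=\tr(TG_s^{-1})$, so that $\sV_n=\sV$. Let $h:=\langle Z_0,G_s^{-1}Z_0\rangle$ and $H:=\sum_{i=0}^sZ_i\otimes Z_i$. Since $(n\lambda I+H)G_s^{-1}Z_0=(1+h)Z_0$,
\[
\frac h{1+h}=\langle Z_0,(n\lambda I+H)^{-1}Z_0\rangle .
\]
Given $X_1,\dots,X_s$, the variable $h$ is regular with mean $\sV_s$, by \eqref{quad}. Lemma \ref{lem:jensen} with $W=h$ and $q=1$, followed by the exchangeability of $Z_0,\dots,Z_s$, yields
\[
\EE\Big[\frac{\sV_s}{1+c_1\sV_s}\Big]\le\EE\Big[\frac h{1+h}\Big]=\frac{\EE[\tr\omega(H)]}{s+1},\qquad\omega(x):=\frac x{n\lambda+x}.
\]
The function $\omega$ is concave. For a unit vector $\phi$, Jensen's inequality, applied to the spectral measure of $H$ at $\phi$ and then to the expectation, gives $\EE\langle\phi,\omega(H)\phi\rangle\le\omega\big((s+1)\langle\phi,T\phi\rangle\big)$. Summing over an orthonormal eigenbasis of $T$, we obtain
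\begin{equation}\label{key}
\EE\Big[\frac{\sV_s}{1+c_1\sV_s}\Big]\le\sum_k\frac{\mu_k}{n\lambda+(s+1)\mu_k}\le\frac{\cN(\lambda)}s .
\end{equation}

Now take $s=\lceil16c_1\cN(\lambda)\rceil$. If $s>n$, then $\delta=1$ and the first claim is trivial. Otherwise, Markov's inequality and \eqref{key} give
\[
\PP\Big\{c_1\sV_s>\frac13\Big\}=\PP\Big\{\frac{c_1\sV_s}{1+c_1\sV_s}>\frac14\Big\}\le\frac{4c_1\cN(\lambda)}s\le\frac14 .
\]
The block contains $\lfloor n/s\rfloor$ disjoint groups of $s$ observations. They define independent copies of $\sV_s$, each of which is at least $\sV$. Hence $\PP(\cU)\le4^{-\lfloor n/s\rfloor}=\delta^2$.

For the second claim, use \eqref{crude} on $\cU$. Off $\cU$ we have $\sV\le\frac43\sV/(1+c_1\sV)$, and \eqref{key} applies with $s=n$.
\end{proof}

The same added observation bounds the bias by a training error.

\begin{lemma}[bias]\label{lem:bias}
With $a:=\lambda^{2\theta}\|\gamma_0\|^2$, we have
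\[
\EE[\sB]\le2a+\frac{32c_1^{5/2}\tr(T)^2}{n\lambda^2}\,a\delta .
\]
\end{lemma}

\begin{proof}
Let $g^+$ be the minimizer of
\[
J(f):=\sum_{i=0}^n\langle X_i,\beta_0-L_K^{1/2}f\rangle^2+n\lambda\|f\|^2,
\]
and let $e_i:=\langle X_i,\beta_0-L_K^{1/2}g^+\rangle$, $0\le i\le n$, be its residuals. They are exchangeable. Subtracting the normal equations of $g^+$ and $g$ gives $G(g^+-g)=e_0Z_0$. Hence, with $h:=\langle Z_0,G^{-1}Z_0\rangle$,
\[
\langle X_0,\beta_0-L_K^{1/2}g\rangle=e_0+\langle Z_0,g^+-g\rangle=(1+h)e_0 .
\]
Given $X_1,\dots,X_n$, the square of the left side is regular with mean $\sB$, and $h$ is regular with mean $\sV$. Lemma \ref{lem:jensen} with $q=2$ gives
\begin{equation}\label{loo}
\sB\le(1+c_1\sV)^2\,\EE[e_0^2\mid X_1,\dots,X_n].
\end{equation}

To bound the residuals, we evaluate $J$ at a deterministic point. Put $w:=(\lambda I+T_*)^{-1}T_*^\theta\gamma_0$ and $f_\lambda:=L_K^{1/2}L_C^{1/2}w$. Then $L_C^{1/2}(\beta_0-L_K^{1/2}f_\lambda)=\lambda w$ and $\|f_\lambda\|^2=\langle w,T_*w\rangle$. Since $x^{2\theta}\lambda^{1-2\theta}\le\lambda+x$ for $x\ge0$,
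\[
\frac{\EE J(f_\lambda)}{n+1}\le\lambda^2\|w\|^2+\lambda\langle w,T_*w\rangle
=\lambda\langle\gamma_0,T_*^{2\theta}(\lambda I+T_*)^{-1}\gamma_0\rangle\le a .
\]
By minimality, $\sum_{i=0}^ne_i^2\le J(f_\lambda)$, so exchangeability gives $\EE e_0^2\le a$. The variable $J(f_\lambda)$ is regular, so Cauchy--Schwarz and Lemma \ref{lem:var} also give
\[
\EE[e_0^2\,\II_\cU]\le\EE[J(f_\lambda)\,\II_\cU]\le\sqrt{c_1}\,(n+1)a\delta\le2\sqrt{c_1}\,na\delta .
\]
Finally, $1+c_1\sV\le4/3$ off $\cU$, and $1+c_1\sV\le4c_1\sV$ on $\cU$. By \eqref{loo} and \eqref{crude},
\[
\EE[\sB]\le\frac{16}9a+\Big(\frac{4c_1\tr(T)}{n\lambda}\Big)^2\,2\sqrt{c_1}\,na\delta .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:finite}]
Insert Lemmas \ref{lem:var} and \ref{lem:bias} into Proposition \ref{prop}, and use $mn=N$ and $\delta^2\le\delta$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{cor:rates} and \ref{cor:noiseless}]
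We have $\cN(\lambda)\lesssim\lambda^{-p}$. For $p=1$, this is $\cN(\lambda)\le\tr(T)/\lambda$. For $p<1$ and $\mu_k\le Ck^{-1/p}$, it follows from $\cN(\lambda)\le\int_0^\infty(1+\lambda x^{1/p}/C)^{-1}dx$ by rescaling $x$.

As $\lambda\le1$, also $\lceil16c_1\cN(\lambda)\rceil\lesssim\lambda^{-p}$. Condition \eqref{cond} says that $n\lambda^p/\log N\to\infty$. So $\delta$ decays faster than every power of $N$, while $\lambda^{-1}\le N^{1/p}$ for large $N$. Thus $\lambda^{-2}\delta\to0$. The last term of \eqref{finite} is at most a constant times $(R^2\lambda^{2\theta}+\sigma^2/N)\lambda^{-2}\delta$, and \eqref{rates} follows. In Corollary \ref{cor:noiseless}, $m\lambda^{-p}\le N/\log^2N$, so \eqref{rates} applies with $\sigma=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:LS}]
Let $N$ be large. The ratio $m\lambda^{-p}/N$ is at most $N^{-1/2}$ in cases (i) and (ii), and at most $N^{-(1-r)/2}$ in case (iii). So \eqref{cond} holds. In all three cases, $\alpha_N=\lambda^{2\theta}$ and $N^{-1/(2\theta+p)}\le\lambda\le1$; for (ii) and (iii), this uses $2\theta+p\le2p$. Hence $\lambda^{-p}/N\le\alpha_N$, and \eqref{rates} bounds the expected excess risk by a constant times $\alpha_N$, uniformly on $\cF(\theta,R)$. Markov's inequality completes the proof.
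\end{proof}

\subsection{Minimax Lower Rates}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Let $\varphi_k$ be orthonormal eigenvectors of $T_*$ for the eigenvalues $\mu_k>0$, and put $\psi_k:=\mu_k^{-1}L_KL_C^{1/2}\varphi_k$. Then $L_C^{1/2}\psi_k=\varphi_k$ and $\EE\langle X,\psi_k\rangle^2=1$. Fix $\eta>0$, and set $M:=\lceil N^{p/(2\theta+p)}\rceil$ and $d:=\eta\sigma/\sqrt N$. Draw $b_1,\dots,b_M$ independently and uniformly from $[0,d]$, and let $\beta_0:=\sum_{k\le M}b_k\psi_k$. Assumption \ref{A1} holds with $\gamma_0=\sum_{k\le M}b_k\mu_k^{-\theta}\varphi_k$, and
\[
\|\gamma_0\|^2\le Md^2\mu_M^{-2\theta}\lesssim\eta^2M^{1+2\theta/p}/N\lesssim\eta^2 ,
\]
with constants independent of $\eta$ and $N$. So $\beta_0\in\cF(\theta,R)$ for all $N$ once $\eta$ is small.

Given an estimator, put $\hat b_k:=\langle L_C^{1/2}\hat\beta_S,\varphi_k\rangle$ and $A_k:=\{|\hat b_k-b_k|\le\eta d\}$. Fix $k$, and consider the experiment in which the term $b_k\langle X_i,\psi_k\rangle$ is deleted from every response. There the sample is independent of $b_k$, so $A_k$ has probability at most $2\eta$. Given $b_1,\dots,b_M$ and the $X_i$, the response vectors in the two experiments are Gaussian with covariance $\sigma^2I$, and their means are at distance $\Delta:=b_k(\sum_{i=1}^N\langle X_i,\psi_k\rangle^2)^{1/2}$. Their total variation distance is $2\Phi(\Delta/(2\sigma))-1\le\Delta/\sigma$, where $\Phi$ is the standard normal distribution function. Since $\EE\Delta\le d\sqrt N=\eta\sigma$, we get $\PP(A_k)\le3\eta$ in the original experiment.

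By Markov's inequality, with probability at least $1-6\eta$, fewer than $M/2$ of the events $A_k$ occur. In that case Bessel's inequality gives
\[
\cE(\hat\beta_S)\ge\sum_{k\le M}(\hat b_k-b_k)^2\ge\frac M2\eta^2d^2\ge\frac{\eta^4\sigma^2}2N^{-\frac{2\theta}{2\theta+p}} .
\]
A supremum over $\beta_0$ is at least an average over $\beta_0$. The supremum in the theorem is therefore at least $1-6\eta$ for every estimator, every $N$ and every $\gamma\le\eta^4\sigma^2/2$. Let $\eta\to0$.
\end{proof}

\end{document}
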